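\documentclass[a4paper,preprint,prl]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Hc}{\mathsf{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\prf}[1]{\smallskip\noindent\emph{#1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Residual entropy of Kauffman networks - positive exactly in the chaotic phase}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quenched random Boolean networks with $N$ sites, fixed in-degree $k$ and thermal noise $p$ are studied in the limit $N\to\infty$ followed by $p\to0$. We prove that the entropy per site of the stationary state stays bounded away from zero if and only if the network is chaotic in the sense of Derrida and Pomeau. This holds for Kauffman's ensemble with any bias, and for every non-degenerate distribution of Boolean functions whose annealed magnetization map has a globally attracting, linearly stable, interior fixed point. For unbiased Kauffman networks the residual entropy tends to $\log2$ as $k\to\infty$. It follows that in the chaotic phase every trapping region of the noiseless dynamics with a margin of $\delta N$ sites contains at least $\rme^{sN}$ states, where $s>0$ does not depend on the fixed $\delta>0$. This establishes a weak-noise form of the prediction that chaotic attractors are exponentially large. It does not bound the length of an individual noiseless cycle.
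\end{abstract}

\maketitle

Kauffman~\cite{Kauffman} proposed to model a genome by $N$ binary genes, each updated by a random Boolean function of $k$ randomly chosen genes, and to identify cell types with the attractors of the resulting dynamics. The proposal rests on a dichotomy. Ordered networks confine themselves to a tiny part of their $2^N$ states, whereas chaotic networks are believed to wander over exponentially many~\cite{Aldana}. Derrida and Pomeau~\cite{DP} located a transition, at $k=2$ for unbiased functions, by following the Hamming distance between two copies of a network. Bastolla and Parisi~\cite{BP} connected this distance with the size of attractors. They estimated the probability that two trajectories merge and predicted exponential growth throughout the chaotic phase. Their calculation uses the \emph{annealed approximation}, in which the network is redrawn at every step.

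Much less is known when the disorder is \emph{quenched}. The annealed equations for the distance are exact if $N\to\infty$ is taken at fixed time~\cite{DW,HN}. Mozeika and Saad~\cite{MS} derived the corresponding equations for arbitrary Boolean functions and thermal noise, and used their fixed points to suggest a picture of the stationary states. Such equations describe one site at a time, and do not tell how many states the whole network occupies. Other results concern ordered and critical networks~\cite{LC,Lynch}, the number of fixed points and short cycles~\cite{ST,MTBD}, a stochastic surrogate of damage spreading~\cite{CD,MV}, and networks designed to have long cycles~\cite{JM}. We know of no earlier proof that the Derrida--Pomeau line separates exponential from subexponential attractors in a quenched ensemble with fixed $k$.

In this Letter we prove that it does, when the attractor is understood as the set of states occupied under arbitrarily weak noise. Noise of strength $p$ trivially produces an entropy $h(p)=-p\log p-(1-p)\log(1-p)$ per site, which vanishes with $p$. We show that a chaotic network retains a \emph{residual entropy} as $p\to0$, and that ordered and critical networks do not. The result concerns the true stationary state of a finite network, so that $t\to\infty$ is taken before $N\to\infty$.

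We use the model of~\cite{MS}. Fix $k\ge2$ and a distribution $\nu$ on the functions $\alpha:\{-1,1\}^k\to\{-1,1\}$, with average $\langle\cdots\rangle$. Independently for each site $i$ we draw $\alpha_i$ from $\nu$ and independent uniform inputs $i_1,\dots,i_k\in\{1,\dots,N\}$. Each $\alpha$ is identified with its multilinear extension to $[-1,1]^k$. Put $\theta=1-2p$ and
\begin{equation}
F_p(u)_i=\theta\,\alpha_i(u_{i_1},\dots,u_{i_k}),\qquad u\in[-1,1]^N .
\end{equation}
The noiseless dynamics is $S(t+1)=F_0(S(t))$. With noise $0<p<1/2$ every output is flipped independently with probability $p$. This defines a Markov chain with law $\PP_x$, when started at $x$, and a unique stationary distribution $\pi_p$.

The annealed magnetization map is $f(m)=\langle\alpha(m,\dots,m)\rangle$. We assume throughout:
\begin{quote}
(M) The iterates $f^t$ converge uniformly on $[-1,1]$ to a constant $m_0\in(-1,1)$ with $|f'(m_0)|<1$, and $\nu$ is not supported on the one-variable functions $\pm S_j$.
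\end{quote}
The sensitivity $\lambda$ is the expected number of inputs whose flip changes $\alpha(S)$, where $\alpha$ has law $\nu$ and the $S_j$ are independent with mean $m_0$. The ensemble is \emph{chaotic} if $\lambda>1$. In Kauffman's ensemble the truth-table entries are independent and equal $+1$ with probability $b\in(0,1)$. There $f$ is constant, (M) holds, and $\lambda=2b(1-b)k$. Below, $H$ is Shannon entropy, and ``with high probability'' refers to the choice of the network as $N\to\infty$.

\stmt{Theorem}
\emph{Assume (M).}

\emph{(a) If $\lambda>1$, there are $s>0$ and $p_0>0$, depending only on $\nu$, with the following property. For every $p\in(0,p_0)$ there is a time $T$, independent of $N$, such that}
\begin{equation}
\max_{x}\ \sup_{t\ge T}\ \max_{|B|\le \rme^{sN}}\PP_x\big(S(t)\in B\big)\longrightarrow0
\label{eq:main}
\end{equation}
\emph{in probability as $N\to\infty$. In particular $H(\pi_p)\ge(s-o(1))N$ with high probability.}

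\emph{(b) If $\lambda\le1$, then for every $\epsilon>0$ and every sufficiently small fixed $p>0$ one has $H(\pi_p)\le\epsilon N$ with high probability.}

\emph{(c) For the unbiased Kauffman ensemble with large $k$, part (a) holds with $s=\log2-O(k^{-1/3}\log k)$.}
\medskip

The state $x$ and the set of states $B$ in (\ref{eq:main}) may depend on the network. The entropy bound follows by taking $B=\{y:\pi_p(y)>\rme^{-sN}\}$ and averaging $x$ over $\pi_p$.

Part (a) also says something about the deterministic map. Call a non-empty set $B$ of states a \emph{$\delta$-trapping region} if it contains every state within Hamming distance $\delta N$ of $F_0(B)$. Counting the states in one Hamming ball gives only $|B|\ge\rme^{(h(\delta)-o(1))N}$ for small $\delta$.

\stmt{Corollary}
\emph{Assume (M) and $\lambda>1$, take $s,p_0$ from (a), and fix $\delta>0$ and $p\in(0,p_0)$. With high probability:}

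\emph{(i) every $\delta$-trapping region has more than $\rme^{sN}$ states;}

\emph{(ii) from any initial state, the expected number of distinct states visited by the noisy dynamics in its first $\lfloor\rme^{sN}\rfloor$ steps is $(1-o(1))\rme^{sN}$;}

\emph{(iii) in the stationary chain the mutual information obeys $I(S(0);S(t))\ge(s-t\,h(p)-o(1))N$ for all $t$.}

\prf{Proof}
For (i), run the chain from a point of the region with a noise level below $\min(\delta,p_0)$. With probability $1-o(1)$ there are fewer than $\delta N$ flips at each of the first $T$ steps, and then $S(T)$ lies in the region. Now use (\ref{eq:main}). For (ii), by (\ref{eq:main}) and the Markov property, $S(t)$ is one of $S(0),\dots,S(t-T)$ with probability $o(1)$. It is one of the more recent states with probability at most $T(1-p)^N$. For (iii), use $H(S(t)|S(0))\le tNh(p)$.
\done

By (iii), a chaotic network carries an extensive amount of information for a time of order $1/h(p)$. By (b), a critical network carries at most $\epsilon N$ when the noise is weak.

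The proof of (a) runs as follows. If the chain occupied few states, two trajectories could be conditioned to merge at a small cost in relative entropy. A bound of Bethe type (Lemma~1) turns a small total cost into a small error in the mean-field equations of the given network, site by site. The local magnetizations forget every initial state (Lemma~3), so only the covariances between the two trajectories are left free. In the chaotic phase the solution with zero covariances is stable, even against perturbations chosen with knowledge of the network (Lemma~6). Hence the trajectories cannot merge. The last step takes place at zero noise, which is why $s$ does not depend on $p$.

We write $\KL$ for relative entropy and $\kl(d\|d')$ for its value on Bernoulli laws. Besides the method of types~\cite{CT} we use two standard facts. By Pinsker's inequality, the expectations under $\mu$ and $\mu'$ of a function with values in $[0,1]$ differ by at most $\sqrt{\KL(\mu\|\mu')/2}$. For any event $E$,
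\begin{equation}
\mu(E)\le\frac{\KL(\mu\|\mu')+\log2}{\log(1/\mu'(E))}.
\label{eq:event}
\end{equation}
Norms of vectors are normalized: $\|u\|^2=N^{-1}\sum_iu_i^2$ and $\|u\|_1=N^{-1}\sum_i|u_i|$.

We first isolate what is needed from the randomness of the network. Let $\sigma\in\X^N$ be a labelling of the sites by a finite alphabet, and write $\sigma_{\partial i}=(\sigma_{i_1},\dots,\sigma_{i_k})$. Let $J_\sigma$, $P_\sigma$ and $Q_\sigma$ be the empirical laws of $(\sigma_i,\alpha_i,\sigma_{\partial i})$, of $\sigma_i$ and of $(\alpha_i,\sigma_{\partial i})$. The quantity
\[
D(\sigma)=\KL(Q_\sigma\,\|\,\nu\otimes P_\sigma^{\otimes k})
\]
measures how far the inputs of a site are from independent samples. Let $\Hc(\sigma)$ be the conditional entropy, under $J_\sigma$, of the first coordinate given the others.

For fixed $\sigma$ the vectors $(\alpha_i,\sigma_{\partial i})$ are independent with law $\nu\otimes P_\sigma^{\otimes k}$. Consider a possible value $J$ of $J_\sigma$, with associated quantities $P$, $D$ and $\Hc$. If $P_\sigma=P$, this value has probability at most
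\[
\rme^{-N\KL(J\|P\otimes\nu\otimes P^{\otimes k})}=\rme^{-N[H(P)-\Hc+D]} .
\]
At most $\rme^{NH(P)}$ labellings have $P_\sigma=P$, and there are polynomially many $J$. Hence $\sum_\sigma\rme^{N[D(\sigma)-\Hc(\sigma)]}$ has polynomially bounded expectation. This is a directed version of the entropy inequalities for random regular graphs~\cite{Bowen,BS,BBS}.

The \emph{input tree} of a site is the infinite $k$-ary tree obtained by listing its inputs, their inputs, and so on, together with their functions. Let $\deg(j)$ be the number of times $j$ is used as an input. By Markov's inequality, the law of large numbers and a diagonal argument, there are sets $\mathcal R_N$ of networks, of probability tending to one, on which the following hold uniformly.
\begin{itemize}
\item[(R1)] For each finite $\X$, $\ \sum_\sigma\rme^{N[D(\sigma)-\Hc(\sigma)]}\le\rme^{o(N)}$.
\item[(R2)] $\sum_j\deg(j)^2\le2k^2N$.
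\item[(R3)] For each $r$, all but $o(N)$ input trees have no repeated site up to depth $r$. The empirical law of the functions on these levels tends to the product of copies of $\nu$.
\end{itemize}
From now on all networks belong to $\mathcal R_N$. All estimates are uniform over $\mathcal R_N$, and a maximum over $x$ includes the maximum over the network. By (R2) and the Cauchy--Schwarz inequality,
\begin{equation}
\mbox{a set of $aN$ sites supplies inputs to at most $k\sqrt{2a}\,N$ sites.}
\label{eq:readers}
\end{equation}
By (R1) and the Gibbs variational principle, a random labelling with any law $\mu$, which may depend on the network, satisfies
\begin{equation}
\E D(\sigma)\le\E\,\Hc(\sigma)-H(\mu)/N+o(1).
\label{eq:basic}
\end{equation}

Applying (\ref{eq:basic}) to many independent samples gives a site-by-site bound. The passage to independent samples follows the treatment of sofic entropy in~\cite{Austin}. Call a sequence of laws $\mu$ on $\X^N$ \emph{decorrelated} if $N^{-2}\sum_{i,j}I(\sigma_i;\sigma_j)\to0$.

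\stmt{Lemma 1}
\emph{If $\X$ is fixed and $\mu$ is decorrelated, then}
\begin{equation}
H(\mu)\le\sum_i\Big[H(\sigma_i,\sigma_{\partial i})-\sum_{l=1}^kH(\sigma_{i_l})\Big]+o(N).
\label{eq:bethe}
\end{equation}

\prf{Proof}
Fix $n\ge2$ and let $\tau\in(\X^n)^N$ consist of $n$ independent samples of $\mu$. Since $\Hc(\tau)=H(J_\tau)-H(Q_\tau)$ and $\log\nu\le0$, inequality (\ref{eq:basic}) gives
\begin{equation}
\frac{nH(\mu)}N\le\E H(J_\tau)+\frac1N\sum_{i,l}\E\log P_\tau(\tau_{i_l})+o(1).
\label{eq:replica}
\end{equation}
For a word $w$ of length $n$ let $\widehat H(w)$ be the entropy of its letter frequencies. There are $\rme^{n\widehat H(w)+O(\log n)}$ words with the same frequencies, and polynomially many possible frequencies. Thus every random word satisfies $H(w)\le n\E\widehat H(w)+O(\log n)$.

By concavity $\E H(J_\tau)$ is at most the entropy of $(\tau_i,\alpha_i,\tau_{\partial i})$ at a uniformly chosen site. Regard $(\tau_i,\tau_{\partial i})$ as a word over $\X^{k+1}$. For given $i$, concavity bounds its expected $\widehat H$ by $H(\sigma_i,\sigma_{\partial i})$. Therefore
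\[
\E H(J_\tau)\le\frac nN\sum_iH(\sigma_i,\sigma_{\partial i})+O(\log n).
\]
The law $\E P_\tau$ is invariant under permutations of the $n$ samples, so $\E P_\tau(w)\le\rme^{-n\widehat H(w)+O(\log n)}$. Since $I(\tau_i;\tau_j)=nI(\sigma_i;\sigma_j)$, the inequalities of Pinsker and Chebyshev give $P_\tau-\E P_\tau\to0$ in probability. So, with probability $1-o(1)$, $\log P_\tau(w)\le-n\widehat H(w)+O(\log n)$ for all $w$. As $\log P_\tau\le0$ always, for every site $j$ we get
\[
\E\log P_\tau(\tau_j)\le-n\E\widehat H(\tau_j)+O(\log n)+o(1)\le-nH(\sigma_j)+O(\log n)+o(1).
\]
Insert both bounds in (\ref{eq:replica}), divide by $n$, and let $N\to\infty$ and then $n\to\infty$.
\done

We also need concentration over bounded times.

\stmt{Lemma 2}
\emph{Fix $t\ge1$ and $\gamma>0$. There is $c>0$ such that the following holds for large $N$. Let $S,S'$ be independent chains started at any $x,x'$, and let $\varepsilon_i=\pm1$ be any signs. Then each of}
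\[
\sum_i\varepsilon_i\big[S_i(t)-F_p^t(x)_i\big],\qquad
\sum_i\varepsilon_i\big[S_i(t)S'_i(t)-F_p^t(x)_iF_p^t(x')_i\big]
\]
\emph{exceeds $\gamma N$ with probability at most $\rme^{-cN}$.}

\prf{Proof}
Discard the sites whose input tree, up to depth $t$, contains a repeated site or a site with $\deg>d$. By (R2), (R3) and (\ref{eq:readers}), a large constant $d$ makes their number less than $\gamma N/4$. The remaining terms have mean zero by multilinearity. Each of the $2tN$ independent noise variables affects at most $d^t$ of them. The bounded difference inequality~\cite{McD} completes the proof.
\done

Next we recall the annealed theory in a convenient form. For $A\subseteq\{1,\dots,k\}$ let $\partial_A$ be the derivative with respect to the variables in $A$. Let $(\xi_j,\xi_j')$ be independent pairs with $\E\xi_j=\E\xi'_j=u_j$ and covariances $c_j$. Expanding $\alpha$ about $u$ gives
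\begin{equation}
\E\,\alpha(\xi)\alpha(\xi')=\alpha(u)^2+\sum_{A\neq\emptyset}(\partial_A\alpha(u))^2\prod_{j\in A}c_j .
\label{eq:cov}
\end{equation}
The choice $\xi=\xi'\in\{-1,1\}^k$ shows that
\begin{equation}
\sum_{A\ne\emptyset}(\partial_A\alpha(u))^2\prod_{j\in A}(1-u_j^2)=1-\alpha(u)^2 .
\label{eq:parseval}
\end{equation}
Consequently, if $0\le c_j\le\kappa(1-u_j^2)$ with $\kappa\le1$, then
\begin{equation}
\theta^2\sum_{A\neq\emptyset}(\partial_A\alpha(u))^2\prod_{j\in A}c_j\le\theta^2\kappa\,\big[1-\theta^2\alpha(u)^2\big].
\label{eq:contract}
\end{equation}
In words, a noisy function with independent inputs reduces the relative variance by a factor $\theta^2$.

By (M), $f$ contracts an interval around $m_0$ into its interior, and an iterate of $f$ maps $[-1,1]$ into that interior. Both properties survive small perturbations. So there is $p_1>0$ such that, for $p<p_1$, the iterates of $\theta f$ converge uniformly to a constant $m_p$, and $m_p\to m_0$ as $p\to0$. Define a polynomial $G_p$ by
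\begin{equation}
m_p^2+(1-m_p^2)G_p(\rho)=\theta^2\sum_{A}\big\langle(\partial_A\alpha(m_p,\dots,m_p))^2\big\rangle\big[(1-m_p^2)\rho\big]^{|A|}.
\label{eq:G}
\end{equation}
This is the overlap recursion of~\cite{DP,MS}, written for the correlation coefficient. The coefficients of $G_p$ are non-negative. Let $\rho_p$ be its least fixed point in $[0,1]$.

We have $G_0(1)=1$ and $G_0'(1)=\lambda$. Moreover $G_0$ is not the identity. Otherwise every $\alpha$ in the support of $\nu$ would be constant or $\pm S_j$, and $\lambda=1$ would exclude the constants, contrary to (M). As for any offspring generating function, $\rho_0=1$ if $\lambda\le1$, while $\rho_0<1$ and $G_0'(\rho_0)<1$ if $\lambda>1$. In the latter case $G_0(\rho)<\rho$ on $(\rho_0,1)$, so in both cases $\limsup_{p\to0}\rho_p\le\rho_0$. For $p>0$ we have $G_p(1)<1$, and by convexity $\rho_p$ is the only fixed point in $[0,1]$. Since $|G_p^t(\rho)-G_p^t(0)|\le G_p^t(1)-G_p^t(0)$, it follows that $G_p^t\to\rho_p$ uniformly on $[-1,1]$.

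On the infinite $k$-ary tree with independent functions, place the value $m_p$ at depth $t$ and apply $\theta\alpha$ at every vertex above. The value $z_p^t$ at the root is a bounded martingale in $t$, with variance $(1-m_p^2)G_p^t(0)$. Its limit $\zeta_p$ satisfies
\[
\E(\zeta_p-z_p^t)^2=(1-m_p^2)\big[\rho_p-G_p^t(0)\big].
\]
Write $\zeta=\zeta_0$; this is the local magnetization of~\cite{DF}. Since $z_p^t\to z_0^t$ for fixed $t$ and $\limsup_{p\to0}\rho_p\le\rho_0$, we obtain
\[
\omega(p):=p+\|\zeta_p-\zeta\|_{L^2}\longrightarrow0\qquad(p\to0).
\]
Put $v=1-\zeta^2$. Then $\E v=(1-m_0^2)(1-\rho_0)$ is positive exactly when $\lambda>1$.

On a finite network we write $z_p^t=F_p^t(m_p\one)$ and $\zeta^N=z_0^{r_N}$. Here $r_N\to\infty$ so slowly that (R3) holds in total variation with $r=r_N$.

We can now show that the local magnetizations forget every initial state, including states tailored to the network.

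\stmt{Lemma 3}
\emph{For $0<p<p_1$,}
\begin{equation}
\lim_{t\to\infty}\limsup_{N\to\infty}\max_{x\in\{-1,1\}^N}\|F_p^t(x)-z_p^t\|=0 .
\label{eq:forget}
\end{equation}
\emph{Hence there is $t_0=t_0(p)$ such that, for each fixed $t\ge t_0$ and large $N$,}
\begin{equation}
\max_x\|F_p^t(x)-\zeta^N\|\le\omega(p).
\label{eq:near}
\end{equation}

\prf{Proof}
Inequality (\ref{eq:near}) follows from (\ref{eq:forget}) and (R3). To prove (\ref{eq:forget}) we drop the index $p$ from $F$ and $z$. We first treat orbits which almost close, and then show that all orbits do.

\emph{Step 1.} We claim that for every $\epsilon\in(0,1)$ there are $\delta>0$ and $L_0$ such that, for each fixed $L\ge L_0$, large $N$ and all $u\in[-1,1]^N$,
\begin{equation}
\|F^Lu-u\|\le\delta\quad\Longrightarrow\quad\|F^tu-z^t\|\le\epsilon\ \mbox{ for }L_0\le t\le L.
\label{eq:closing}
\end{equation}
Let $y\in\{-1,1\}^N$ have independent entries with means $u_i$. Consider a site whose input tree has no repetition up to depth $L$. For $t\le L$ the variable $(F^ty)_i$ has mean $(F^tu)_i$ and, by (\ref{eq:contract}), variance at most $\theta^{2t}$. Hence $\E\|F^Ly-u\|_1\le\delta+\theta^L+o(1)$.

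Use the labels $\sigma_i=((F^ty)_i,z_i^t)_{0\le t\le L}$, which lie in a finite alphabet independent of $N$. Every entry except $y_i$ is determined by $(\alpha_i,\sigma_{\partial i})$. Predict $y_i$ by a spin of mean $(F^Ly)_i$. Entropy is at most cross-entropy, so
\[
\Hc(\sigma)\le-\frac1N\sum_i\log\frac{1+y_i(F^Ly)_i}2 .
\]
The entropy of the labelling is that of $y$. Since $|(F^Ly)_i|\le\theta$, inequality (\ref{eq:basic}) yields
\begin{equation}
\E D(\sigma)\le\frac1N\sum_i\E\log\frac{1+y_iu_i}{1+y_i(F^Ly)_i}+o(1)\le\frac{\delta+\theta^L}{1-\theta}+o(1).
\label{eq:smallD}
\end{equation}

For $a,b\in[-1,1]^N$ let $q(a,b)$ be the triple of site averages of $a_i$, $b_i$ and $a_ib_i$. It lies in the compact set $\Delta$ of triples $(\E S,\E S',\E SS')$ of pairs of spins. If $D$ were zero, applying $F$ to both vectors would update $q$ by the annealed recursion, a polynomial map $\mathcal T:\Delta\to\Delta$. This map acts as $\theta f$ on the first two coordinates. On the segment where both equal $m_p$, it acts as $G_p$ on the correlation coefficient. By compactness, $\mathcal T^r$ therefore converges uniformly on $\Delta$ to a single point $q_*$.

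By Pinsker's inequality, each of the three sequences $q(F^ty,F^ty)$, $q(F^ty,z^t)$ and $q(z^t,z^t)$ follows $\mathcal T$ with an error of at most $\sqrt{2D(\sigma)}$ per step and coordinate. So there are $r$ and $D_0>0$, independent of $L$, such that $D(\sigma)\le D_0$ puts all three within $\epsilon^2/16$ of $q_*$ for $r\le t\le L$. Expanding the square then gives $\|F^ty-z^t\|\le\epsilon/2$. By (\ref{eq:smallD}), a small $\delta$ and a large $L_0\ge r$ ensure that $D(\sigma)\le D_0$ with probability at least $1-\epsilon/8$. Finally,
\[
\|F^tu-z^t\|\le\E\|F^ty-z^t\|+o(1)\le3\epsilon/4+o(1),
\]
which proves (\ref{eq:closing}).

\emph{Step 2.} Suppose that (\ref{eq:forget}) fails. Then there are $\epsilon_0>0$ and $t_n\to\infty$ such that, for each $n$, arbitrarily large networks have a state $x$ with $\|F^{t_n}x-z^{t_n}\|\ge\epsilon_0$. Label site $i$ by $((F^tx)_i,z^t_i)_{0\le t\le2t_n}$. Only $x_i$ is not determined by the inputs, so (\ref{eq:basic}) gives $D\le\log2+o(1)$. For each $n$ choose such a network, of size at least $n$, so large that $D\le1$ and all distances $\|z^t-z^{t'}\|$ with $t,t'\le2t_n$ are within $1/n$ of their values on the tree.

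Shift time by $t_n$ and pad the labels with zeros, so that they lie in $([-1,1]^2)^{\mathbb Z}$. Along a subsequence $J_\sigma$ converges weakly to a law $J$, with marginals $P$ and $Q$. Under $P$ the label has the form $(u(t),w)_{t\in\mathbb Z}$, with $w$ independent of $t$ and $\|u(0)-w\|_{L^2(P)}\ge\epsilon_0$. Under $J$ the labels of a site $o$ and of its inputs obey
\begin{equation}
u_o(t+1)=\theta\,\alpha(u_1(t),\dots,u_k(t)),\qquad t\in\mathbb Z.
\label{eq:limitdyn}
\end{equation}
Relative entropy is jointly lower semicontinuous, so $\KL(Q\|\nu\otimes P^{\otimes k})\le1$. In particular $Q$ is absolutely continuous with respect to $\nu\otimes P^{\otimes k}$.

We claim that $\{u(t):t\in\mathbb Z\}$ is relatively compact in $L^2(P)$. Any sequence of times has a subsequence $\tau_a$ such that, for all $r\in\mathbb Z$,
\[
u(\tau_a+r)\rightharpoonup\bar u_r,\qquad u(\tau_a+r)^2\rightharpoonup\bar u_r^2+V_r
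\]
weakly in $L^2(P)$. Here $0\le V_r\le1-\bar u_r^2$. Let $\kappa_r\in[0,1]$ be the least constant with $V_r\le\kappa_r(1-\bar u_r^2)$ almost surely.

Products of bounded, weakly convergent functions of different inputs converge weakly under $\nu\otimes P^{\otimes k}$. Being bounded, they converge against every integrable function. Hence they also converge weakly under $Q$, and so under $J$. Take weak limits in (\ref{eq:limitdyn}) and in its square, which has degree at most two in each input. Then $\bar u_{r+1}$ at $o$ equals $\theta\alpha$ of the values of $\bar u_r$ at the inputs. By (\ref{eq:cov}), $V_{r+1}$ at $o$ equals the left side of (\ref{eq:contract}), with $u_j$ and $c_j$ the values of $\bar u_r$ and $V_r$ at input $j$. Thus $\kappa_{r+1}\le\theta^2\kappa_r$ for all $r\in\mathbb Z$, which forces $\kappa_r=0$. So $u(\tau_a)$ converges weakly and its norm converges to that of the limit. It therefore converges strongly, as claimed.

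\emph{Step 3.} Given $\epsilon$, take $\delta$ and $L_0$ from Step~1. Enlarge $L_0$ so that $\|z^t-\zeta_p\|_{L^2}\le\epsilon$ for $t\ge L_0$. Passing to the limit in (\ref{eq:closing}) gives, in $L^2(P)$,
\[
\|u(b)-u(a)\|<\delta\quad\Longrightarrow\quad\|u(t)-w\|\le2\epsilon\ \mbox{ for }a+L_0\le t\le b .
\]
By compactness $u$ converges along some $a_n\to-\infty$ and along some $b_n\to+\infty$. Apply the implication to two distant terms of one of these sequences, with $t$ the later of the two times. As $\epsilon$ is arbitrary, both limits equal $w$. We may then apply it to $a=a_n$, $b=b_n$ and $t=0$. This gives $u(0)=w$, a contradiction.
\done

\prf{Proof of part (b)}
If $\lambda\le1$, then $|\zeta|=1$. Let $a$ be the vector of local magnetizations of $\pi_p$. By stationarity and (R3), $a$ agrees at all but $o(N)$ sites with the $\pi_p$-average of $F_p^{t_0}(x)$. So (\ref{eq:near}) gives $N^{-1}\sum_i(1-|a_i|)\le\omega(p)+o(1)$. By subadditivity and concavity, $H(\pi_p)\le Nh(\omega(p)/2)+o(N)$ for small $p$.
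\done

We turn to the chaotic phase and construct the merging trajectories. For a law $\mu$ on pairs of trajectories $(S,S')$, let $a_i(t)$, $a_i'(t)$ and $e_i(t)$ be the means of $S_i(t)$, $S'_i(t)$ and $S_i(t)S_i'(t)$. The mean-field prediction for $e_i(t+1)$ is
\begin{equation}
\hat e_i(t+1)=\theta^2\,\E\,\alpha_i(\xi)\alpha_i(\xi'),
\label{eq:predict}
\end{equation}
where the pairs $(\xi_l,\xi'_l)$ are independent and distributed as $(S_{i_l}(t),S'_{i_l}(t))$. Let $d=(1-e)/2$ and $\hat d=(1-\hat e)/2$ be the corresponding probabilities of disagreement.

\stmt{Lemma 4}
\emph{For $0<p<p_1$ there is $T=T(p)$ with the following property. Let $0<s\le\log2$. Suppose that, along a sequence of networks with $N\to\infty$, there are $x$ and $B$ with $|B|\le\rme^{sN}$ and with $\PP_x(S(T)\in B)$ bounded away from zero. Then there are laws $\mu$ on pairs of trajectories, and times $t_1\in[t_0,T]$, such that $e(T)=\one$ and}
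\begin{eqnarray}
&&\|a(t)-\zeta^N\|_1,\ \|a'(t)-\zeta^N\|_1\le\omega(p)+o(1)\qquad(t_0\le t\le T),\label{eq:m1}\\
&&\|e(t_1)-(\zeta^N)^2\|_1\le5\omega(p)+o(1),\label{eq:m2}\\
&&\frac1N\sum_i\kl\big(d_i(t)\,\|\,\hat d_i(t)\big)\le s+o(1)\qquad(1\le t\le T).\label{eq:m3}
\end{eqnarray}

\prf{Proof}
Write $\omega=\omega(p)$. Let $c$ be given by Lemma~2 for $t=t_0$ and $\gamma=\omega$. Set $T=nt_0$, where $n\ge2/(c\omega)$ is an integer.

Sample $S$ from $\PP_x$ conditioned on $S(T)\in B$. Then sample $S'$ from $\PP_x$ conditioned on $S'(T)=S(T)$. Each of the two trajectories has relative entropy $-\log\PP_x(S(T)\in B)=O(1)$ with respect to $\PP_x$. With respect to $\PP_x^{\otimes2}$, the pair has relative entropy $H(S(T))+O(1)\le sN+O(1)$.

Let $\sigma_i=(S_i(t),S'_i(t))_{0\le t\le T}$, with values in a fixed alphabet $\X$. We decorrelate its law by pinning~\cite{Montanari,CKPZ}. Reveal the labels of $\lceil\sqrt N\rceil$ independent uniform sites one by one. The mean conditional entropy of a further uniform site drops by at most $\log|\X|$ in total, and each drop is a mean conditional mutual information. So some set $Z$ of at most $\sqrt N$ sites satisfies
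\[
N^{-2}\sum_{i,j}I(\sigma_i;\sigma_j|\sigma_Z)\le\log|\X|/\sqrt N .
\]
Conditioning on $\sigma_Z$ raises each of the three relative entropies above by at most $H(\sigma_Z)=o(N)$ on average. Fix $\epsilon>0$. By Markov's inequality, the conditioned pair has relative entropy at most $(s+\epsilon)N$ with probability bounded away from zero. With probability $1-o(1)$ it is decorrelated and its two marginals have relative entropy $o(N)$. Letting $\epsilon\to0$ slowly, we can thus fix a value of $\sigma_Z$ for which the conditioned law $\mu$ has both of the latter properties and
\begin{equation}
\KL(\mu\|\PP_x^{\otimes2})\le(s+o(1))N .
\label{eq:cost}
\end{equation}
Clearly $e(T)=\one$.

Apply Lemma~2 with $\varepsilon_i$ the sign of $a_i(t)-F_p^t(x)_i$, and use (\ref{eq:event}) for the marginal law of $S$. This gives $\|a(t)-F_p^t(x)\|_1\to0$. The same holds for $a'$, and (\ref{eq:m1}) follows from (\ref{eq:near}).

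For (\ref{eq:m2}), split $[0,T]$ into $n$ windows of length $t_0$. By (\ref{eq:cost}) and the chain rule, for large $N$ some window has mean conditional relative entropy at most $N/n$, given the past. Let $t_1$ be its end, let $\varepsilon_i$ be the sign of $e_i(t_1)-(\zeta_i^N)^2$, and let $E$ be the event
\[
\sum_i\varepsilon_i\big[S_i(t_1)S'_i(t_1)-(\zeta^N_i)^2\big]>4\omega N .
\]
By (\ref{eq:near}) and Lemma~2, $E$ has probability at most $\rme^{-cN}$ under $\PP_x^{\otimes2}$, given any history up to the start of the window. Hence $\mu(E)\le1/(cn)+o(1)$ by (\ref{eq:event}). The norm in (\ref{eq:m2}) is at most $4\omega+2\mu(E)\le5\omega+o(1)$.

For (\ref{eq:m3}), write $\PP_x^{\otimes2}(\sigma)=\prod_iK_i(\sigma_i|\sigma_{\partial i})$. Here $K_i$ is the law of the two trajectories of a site with function $\alpha_i$ and initial value $x_i$, driven by prescribed input trajectories. Let $\mu_j$ and $\mu_{i,\partial i}$ be the laws of $\sigma_j$ and $(\sigma_i,\sigma_{\partial i})$. Lemma~1 gives
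\begin{eqnarray*}
\KL(\mu\|\PP_x^{\otimes2})&=&-H(\mu)-\sum_i\E_\mu\log K_i(\sigma_i|\sigma_{\partial i})\\
&\ge&\sum_i\KL\big(\mu_{i,\partial i}\,\big\|\,K_i\cdot(\mu_{i_1}\otimes\dots\otimes\mu_{i_k})\big)-o(N).
\end{eqnarray*}
By data processing the $i$-th term is at least $\kl(d_i(t)\|\hat d_i(t))$. Together with (\ref{eq:cost}) this proves (\ref{eq:m3}).
\done

It remains to show that small errors cannot carry $e$ from $(\zeta^N)^2$ to $\one$, however large $T$ is. The scalar recursion (\ref{eq:G}) does not suffice for this, because the errors may be concentrated on the most influential sites. We therefore work with limits of labelled input trees.

Give the sites labels in a compact metric space. A \emph{local limit} is a weak limit, along networks with $N\to\infty$, of the law of the labelled input tree of a uniform site. We call the root $o$ and its children $1,\dots,k$. If $y$ is a function of the tree, $y_j$ denotes its value on the subtree at $j$.

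By (R3) the Boolean functions in a local limit are independent, so $\zeta$ and $v$ are defined at every vertex, and $\zeta_o=\alpha_o(\zeta_1,\dots,\zeta_k)$. By (R2), every continuous $\phi\ge0$ satisfies $\E\phi_j\le k(2\E\phi_o^2)^{1/2}$. Hence the law of any subtree is absolutely continuous with respect to that of the whole tree. In particular, an identity which holds almost surely at the root holds at every vertex. Finally, we attach to the vertices independent marks $U$, uniform on $[0,1]^2$ and independent of everything else.

\stmt{Lemma 5}
\emph{In a local limit, let $y$ be a measurable $\{0,1\}$-valued function of the marked, labelled tree. Let $Y$ be the tree carrying only the Boolean functions, the marks and the values of $y$. Then}
\begin{equation}
\KL\big(\mathrm{Law}(\alpha_o,Y_1,\dots,Y_k)\,\big\|\,\nu\otimes\mathrm{Law}(Y_o)^{\otimes k}\big)\le H(y_o|\alpha_o,U_o,Y_1,\dots,Y_k)=:H_y .
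\label{eq:tree}
\end{equation}

\prf{Proof}
Suppose first that $y$ depends on finitely many levels and is almost everywhere continuous. Put independent marks on the sites of the finite networks, and evaluate $y$ on every input tree. Let $\sigma_i$ be the tree $Y$ of site $i$, cut at depth $r$, with its marks rounded to the $4^r$ dyadic squares. By (R3) and (\ref{eq:readers}), the input trees of two uniform sites are disjoint and free of repetitions to any fixed depth, with probability $1-o(1)$. So $J_\sigma$ converges in probability to its counterpart in the local limit.

The labelling has entropy at least $N\log4^r$. Also $\sigma_i$ is determined by $(\alpha_i,\sigma_{\partial i})$, the rounded mark of $i$ and $y_i$. Thus $\Hc(\sigma)$ is at most $\log4^r$ plus the conditional entropy of $y_i$ given the other three. The terms $\log4^r$ cancel in (\ref{eq:basic}), and we obtain (\ref{eq:tree}) for the cut trees and rounded marks.

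A general $y$ is a limit in probability of functions of the above kind: approximate it by continuous functions of finitely many levels, and threshold them at values which are not atoms. By absolute continuity the convergence holds at every vertex. For fixed $r$ the inequality passes to the limit, since its left side is lower semicontinuous and its right side is continuous. Finally let $r\to\infty$. The relative entropies increase, and the conditional entropies decrease, to the two sides of (\ref{eq:tree}).
\done

By (\ref{eq:cov}), if both trajectories have magnetizations $\zeta$, the noiseless mean-field equation updates their covariances by the map
\begin{equation}
(\Phi c)_o=\sum_{A\ne\emptyset}\big(\partial_A\alpha_o(\zeta_1,\dots,\zeta_k)\big)^2\prod_{j\in A}c_j .
\label{eq:Phi}
\end{equation}
It is monotone on non-negative $c$, and $|\Phi c|\le\Phi|c|$. It fixes $c=0$, which describes independent trajectories. By (\ref{eq:parseval}) it also fixes $c=v$, which describes identical ones.

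\stmt{Lemma 6}
\emph{Let $\lambda>1$. There are $\eta\in(0,\E v)$ and $R\ge2$, depending only on $\nu$, with the following property. In every local limit, every measurable function $c$ of the labelled tree with $0\le c\le v$ and $\E c\le\eta$ satisfies $\E\,\Phi^Rc\le\eta/2$.}

\prf{Proof}
Abbreviate $w_A=(\partial_A\alpha_o(\zeta_1,\dots,\zeta_k))^2$ and put $g(C)=\sum_{A\ne\emptyset}C^{|A|}\,\E w_A$. The $\zeta_j$ are independent, with mean $m_0$ and variance $(1-m_0^2)\rho_0$. Applying (\ref{eq:cov}) to each $\partial_j\alpha$ gives $g'(0)=G_0'(\rho_0)<1$. Choose $\kappa<1$ and $C_1>0$ with $g(C)\le\kappa C$ on $[0,C_1]$.

We first represent $\Phi$ by a Boolean dynamics. At each vertex, use the first coordinate of the mark to choose a set of children. At the root, a non-empty set $A$ is chosen with probability $w_A\prod_{j\in A}v_j/v_o$, and the empty set is chosen if $v_o=0$. These probabilities sum to one by (\ref{eq:parseval}); the set is the Fourier spectral sample~\cite{BKS} of $\alpha_o$, conditioned to be non-empty. For a $\{0,1\}$-valued $y$ define
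\[
(\Lambda y)_o=\prod_{j\in A}y_j,\qquad W(y)=\E\,vy,\qquad c^y=v\,\E[\,y\,|\mbox{ labelled tree}].
\]
The marks in different subtrees are independent, so $c^{\Lambda y}=\Phi c^y$.

Let $y'$ be a $\{0,1\}$-valued function of the tree $Y$ built from $y$. Then $W(\Lambda y')$ is the expectation of $\sum_{A\neq\emptyset}w_A\prod_{j\in A}v_jy'_j$, a function of $(\alpha_o,Y_1,\dots,Y_k)$ with values in $[0,1]$. Under the product law in (\ref{eq:tree}) this expectation would be $g(W(y'))$, because $w_A$ does not involve $\zeta_j$ for $j\in A$. Lemma~5 and Pinsker's inequality therefore give
\begin{equation}
W(\Lambda y')\le g(W(y'))+\sqrt{H_y/2}.
\label{eq:step}
\end{equation}

Choose $0<\eta<\min(1/4,\E v)$ so small that
\[
\eta+\sqrt\eta+\sqrt{h(\sqrt\eta)/2}\le(1-\kappa)C_1 .
\]
Given $c$, let $y=1$ if $v\le\sqrt\eta$ or if the second coordinate of the mark is at most $c/v$, and let $y=0$ otherwise. Then $c^y\ge c$ and $W(y)\le\eta+\sqrt\eta$. The indicator of $v_o\le\sqrt\eta$ is determined by $(\alpha_o,Y_1,\dots,Y_k)$, and it differs from $y_o$ with probability at most $\sqrt\eta$. Hence $H_y\le h(\sqrt\eta)$.

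We now enlarge $y$ until $\Lambda$ can no longer increase it. Put $y^0=y$ and $y^{t+1}=\max(y,\Lambda y^t)$. This is an increasing sequence of functions of $Y$. By (\ref{eq:step}), the choice of $\eta$ and induction, $W(y^t)\le C_1$ for all $t$. Its limit $\bar y$ satisfies $\bar y\ge y$, $\bar y\ge\Lambda\bar y$ and $W(\bar y)\le C_1$.

The sequence $\Lambda^t\bar y$ decreases. So for some $t<R$ the function $y'=\Lambda^t\bar y$ differs from $\Lambda y'$ with probability at most $1/R$. The value $(\Lambda y')_o$ is determined by the variables on which $H_{y'}$ is conditioned, so $H_{y'}\le h(1/R)$. Apply (\ref{eq:step}) with $y'$ in place of $y$. As $W(y')\le C_1$, we get
\[
W(y')\le1/R+\kappa W(y')+\sqrt{h(1/R)/2}.
\]
For $R$ large in terms of $\eta$ and $\kappa$ this gives $W(y')\le\eta/2$. By monotonicity,
\[
\E\,\Phi^Rc\le W(\Lambda^Ry)\le W(\Lambda^R\bar y)\le W(y')\le\eta/2,
\]
as required.
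\done

\prf{Proof of part (a)}
By the Markov property it suffices to prove (\ref{eq:main}) at the single time $T(p)$ of Lemma~4, uniformly on $\mathcal R_N$. Suppose that no pair $s,p_0$ works. Then for every $n\ge2$ the hypothesis of Lemma~4 holds with $s=1/n$ and some $p_n<\min(1/n,p_1)$. For each $n$ choose one network, of size at least $n$, for which all the $o(1)$ terms of Lemma~4 are below $1/n$. By (\ref{eq:m3}) and Pinsker's inequality,
\begin{equation}
\|e(t)-\hat e(t)\|\le2/\sqrt n\qquad(1\le t\le T).
\label{eq:pseudo}
\end{equation}

Put $c(t)=e(t)-(\zeta^N)^2$. As $n\to\infty$ we have $\|c(t_1)\|_1\to0$ and $\|c(T)\|_1\to\E v>\eta$. Let $t_2$ be the first time after $t_1$ with $\|c(t_2)\|_1>\eta$. Along a subsequence $r=\min(R,t_2-t_1)$ is constant. Label each site by its values of $\zeta^N$ and of $a,a',e$ at the times $t_2-r,\dots,t_2$. Rename these times $0,\dots,r$ and pass to a local limit.

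In the limit the label $\zeta^N$ equals $\zeta$, and $a(t)=a'(t)=\zeta$ by (\ref{eq:m1}). Thus $c(t)$ is the covariance of two spins of mean $\zeta$, and $|c(t)|\le v$. The prediction (\ref{eq:predict}) is a polynomial in $\theta$ and in the labels of the inputs, and $\theta\to1$. So (\ref{eq:pseudo}) and (\ref{eq:cov}) give $c(t+1)=\Phi c(t)$ at the root, and hence at every vertex. Therefore $|c(r)|\le\Phi^r|c(0)|$.

If $r<R$, then the time $0$ corresponds to $t_1$, so $c(0)=0$ and $c(r)=0$. If $r=R$, then $\E|c(0)|\le\eta$, and Lemma~6 gives $\E|c(r)|\le\eta/2$. Both conclusions contradict $\E|c(r)|\ge\eta$.
\done

For large $k$ a single time step already accounts for almost all of the entropy.

\prf{Proof of part (c)}
Here $m_0=0$ and $G_0(\rho)=((1+\rho)/2)^k$, so $\E\zeta^2=\rho_0\le2^{1-k}$ for large $k$. Take $p<p_1$ so small that $\omega(p)\le2^{-k}$, and put $\gamma=k^{-1/3}$. Suppose that (\ref{eq:main}) fails for some $s\le\log2$, with $T=T(p)$, and apply Lemma~4. The site average $\bar d(t)$ of $d_i(t)$ is close to $1/2$ at time $t_1$ and vanishes at time $T$. So there is a time $t\ge t_1$ with $\bar d(t)\ge\gamma>\bar d(t+1)$. We estimate the prediction (\ref{eq:predict}) for this step.

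The pair $(\xi_l,\xi'_l)$ has probabilities $(1+a\xi_l+a'\xi_l'+e\xi_l\xi'_l)/4$, with $a,a',e$ taken at site $i_l$ and time $t$. Setting $a=a'=0$ changes $\hat e_i$ by at most $\sum_l(|a_{i_l}|+|a'_{i_l}|)$. By (R2) and (\ref{eq:m1}), the site average of this error is exponentially small in $k$. After the change, $\xi$ is uniform and independent of the vector $\chi=(\xi_l\xi_l')_l$. Hence
\[
\E\,\alpha_i(\xi)\alpha_i(\xi')\le\prod_l\big(1-d_{i_l}(t)\big)+\max_{\chi\ne\one}\Big|2^{-k}\sum_\xi\alpha_i(\xi)\alpha_i(\chi\xi)\Big| ,
\]
where $\chi\xi$ is the coordinatewise product. For a uniformly random function, each expression inside the modulus is an average of $2^{k-1}$ independent signs. By Hoeffding's inequality and (R3), the site average of the maximum is $O(\sqrt k\,2^{-k/2})$.

To bound the product, note that the set $Z=\{j:d_j(t)\ge\gamma/2\}$ has at least $\gamma N/2$ elements. With independent inputs, fewer than $\gamma k/4$ of them would lie in $Z$ with probability at most $\rme^{-\gamma k/16}$. By (\ref{eq:basic}), the indicator of $Z$ has $D\le\log2+o(1)$. So by (\ref{eq:event}) the actual fraction of sites with so few inputs in $Z$ is $O(1/(\gamma k))$. At every other site the product is at most $\rme^{-\gamma^2k/8}$.

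The site average of $\hat d_i(t+1)$ is therefore at least $1/2-O(k^{-2/3})$. By (\ref{eq:m3}) and the joint convexity of $\kl$,
\[
s\ge\kl\big(\gamma\,\|\,1/2-O(k^{-2/3})\big)=\log2-O(k^{-1/3}\log k).
\]
Every smaller $s$ thus satisfies (\ref{eq:main}).
\done

Under (M), the criterion $\lambda>1$ thus decides how many states a quenched network occupies under weak noise. Two questions are left open. One is the value of the residual entropy at fixed $k$, and its relation to the annealed exponent of~\cite{BP}; our constant $s$ is explicit only for large $k$. The other is the length of a typical cycle at $p=0$. The argument above takes $N\to\infty$ before $p\to0$ and does not reach it.

\begin{thebibliography}{99}

\bibitem{Kauffman} S.~A. Kauffman, J. Theor. Biol. \textbf{22}, 437 (1969).

\bibitem{Aldana} M. Aldana, S. Coppersmith, and L.~P. Kadanoff, \emph{Boolean dynamics with random couplings}, arXiv:nlin/0204062.

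\bibitem{DP} B. Derrida and Y. Pomeau, Europhys. Lett. \textbf{1}, 45 (1986).

\bibitem{BP} U. Bastolla and G. Parisi, \emph{Closing probabilities in the Kauffman model: an annealed computation}, Physica D \textbf{98}, 1 (1996), arXiv:cond-mat/9510137.

\bibitem{DW} B. Derrida and G. Weisbuch, J. Physique \textbf{47}, 1297 (1986).

\bibitem{HN} H.~J. Hilhorst and M. Nijmeijer, J. Physique \textbf{48}, 185 (1987).

\bibitem{MS} A. Mozeika and D. Saad, \emph{Dynamics of Boolean networks - an exact solution}, arXiv:1101.3681.

\bibitem{LC} T. {\L}uczak and J.~E. Cohen, Random Struct. Algorithms \textbf{2}, 327 (1991).

\bibitem{Lynch} J.~F. Lynch, Random Struct. Algorithms \textbf{6}, 239 (1995).

\bibitem{ST} B. Samuelsson and C. Troein, Phys. Rev. Lett. \textbf{90}, 098701 (2003).

\bibitem{MTBD} S. Marcus, A.~M. Turner, G. Bunin, and B. Derrida, \emph{Fixed points of Boolean networks with sparse connections}, arXiv:2603.01008.

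\bibitem{CD} S. Chatterjee and R. Durrett, Random Struct. Algorithms \textbf{39}, 228 (2011).

\bibitem{MV} T. Mountford and D. Valesin, \emph{Supercriticality of annealed approximations of Boolean networks}, arXiv:1007.0862.

\bibitem{JM} W. Just and M. Malicki, \emph{Cooperative Boolean systems with generically long attractors I}, arXiv:1302.3008.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, 2006).

\bibitem{Bowen} L. Bowen, Ann. Math. \textbf{171}, 1387 (2010).

\bibitem{BS} \'A. Backhausz and B. Szegedy, Random Struct. Algorithms \textbf{53}, 389 (2018).

\bibitem{BBS} \'A. Backhausz, C. Bordenave, and B. Szegedy, \emph{Typicality and entropy of processes on infinite trees}, arXiv:2102.02653.

\bibitem{Austin} T. Austin, Forum Math. Sigma \textbf{4}, e25 (2016).

\bibitem{McD} C. McDiarmid, in \emph{Surveys in Combinatorics 1989} (Cambridge University Press, 1989), p.~148. A function of $n$ independent variables, which changes by at most $\ell$ when one variable is changed, exceeds its mean by $u$ with probability at most $\rme^{-2u^2/(n\ell^2)}$.

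\bibitem{DF} B. Derrida and H. Flyvbjerg, J. Phys. A \textbf{20}, L1107 (1987).

\bibitem{Montanari} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).

\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborov\'a, Adv. Math. \textbf{333}, 694 (2018).

\bibitem{BKS} I. Benjamini, G. Kalai, and O. Schramm, Publ. Math. IH\'ES \textbf{90}, 5 (1999).

\end{thebibliography}

\end{document}
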